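\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Sw}{\mathit{Sw}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\begin{document}

\title{Tight Bounds for Counting the Outcomes of Diffusion with Competing Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Apt and Markakis showed that in their threshold model of competing products one can efficiently test whether a social network has a unique outcome. We determine how far this result extends. Whether a network of size $M$ has at most $K$ outcomes can be decided in time $O(KM\log 2K)$, for any number of products. If circuit satisfiability admits no exponential saving over exhaustive search, which follows from the Strong Exponential Time Hypothesis, then the resulting exponent is optimal for every polynomial bound on $K$. This holds already for two products, acyclic graphs and all thresholds equal to $\frac12$.

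We also study products that are partly compatible, according to a fixed matrix. We show that the Apt--Markakis criterion for a unique outcome remains valid exactly when compatibility is all-or-nothing and transitive. For every other matrix, under the same hypothesis, testing uniqueness requires essentially quadratic instead of linear time. For symmetric matrices and $K\le M^\gamma$ we obtain a complete classification: under the hypothesis the optimal exponent of $M$ is $1$, $1+\gamma$ or $2+\gamma$, depending on the matrix.
\end{abstract}

\section{Introduction}

\subsection{Background}

In a threshold model of diffusion \cite{Gra78,KKT03} a node adopts a product once enough of its neighbours have done so. With one product the order of the adoptions has no effect on the result. With several products it does, because a node that has taken one product is lost to the others.

Apt and Markakis \cite{AM11} introduced a model in which this order is left open. An initial network then determines a set of \emph{outcomes}, the final networks reachable from it. They characterized the networks for which this set has one element, and derived a test for uniqueness \cite[Theorems 6 and 7]{AM11}. For a fixed set of products and a graph given by adjacency lists, the test runs in linear time. They also showed that simple questions about the other networks are intractable. For instance, it is co-NP-complete to decide whether a given node adopts a product in every outcome.

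The journal version \cite{AM14} adds further hardness results and treats the case of two products. Later papers consider games and paradoxes in the same networks \cite{SA12,AMS16}. To our knowledge, the complexity of recognizing networks with two outcomes, or with a given number of them, has not been determined.

There are general methods for listing the maximal members of a set system \cite{LLR80,CKS08,CGMV19}. They insert one element into a known solution and repair the result. In the present model this costs a pass over the network for every node that could change its product in a known outcome. Already on a path with $K$ outcomes it takes $\Theta(K^2)$ passes (Example~\ref{ex:path}).

The test of \cite{AM11} also relies on the assumption that a neighbour who uses one product does nothing to promote another. Compatibility and complementarity of products have been studied in other models of diffusion \cite{IKMW07,LCL15}, so it is natural to ask whether the test needs this assumption.

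\subsection{Contributions}

We study the following problem, whose case $K=1$ is the one solved in \cite{AM11}.

\smallskip
\noindent{\bf FEW-OUTCOMES:} Given a social network of size $M$ and an integer $K\ge1$, determine whether the network has at most $K$ outcomes.
\smallskip

Our lower bounds on running time are conditional. They rest on a hypothesis about the satisfiability of general Boolean circuits, stated in Section~\ref{sec:prelim}, that is implied by the Strong Exponential Time Hypothesis (SETH). The other results are unconditional.

Sections~\ref{sec:adjacent}, \ref{sec:listing} and \ref{sec:counting} deal with the original model. We show that
\begin{itemize}
\item the outcomes are connected by certain elementary changes, of which any $K$ outcomes span at most $\frac12K\log K$, and this bound is attained,
\item FEW-OUTCOMES can be solved in time $O(KM\log 2K)$ by listing outcomes,
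\item under the hypothesis, for each rational $\gamma>0$ and each $\epsilon>0$, the instances with $K\le M^\gamma$ cannot be solved in time $O(M^{1+\gamma-\epsilon})$.
\end{itemize}
So in this range each outcome costs about as much as the uniqueness test, even when only the number of outcomes is asked for. In the hard networks all thresholds equal $\frac12$. Raising them by any amount would force a unique outcome, by \cite[Corollary 1]{AM11}.

Section~\ref{sec:compatible} deals with compatible products. We determine the compatibility matrices for which the criterion of \cite{AM11} is valid. For all other matrices we prove a conditional quadratic lower bound for uniqueness, matched by an algorithm. In particular, an arbitrarily small positive compatibility between two products is enough to lose the linear time test. For symmetric matrices we determine, under the hypothesis, the exponent of FEW-OUTCOMES for every polynomial bound on $K$.

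\section{Preliminaries}
\label{sec:prelim}

We recall the model of \cite{AM11}. A \bfe{social network} $(G,P,p,\theta)$ consists of a weighted directed graph $G=(V,E)$ without loops or parallel edges, a finite set $P$ of products, a non-empty list $p(i)\subseteq P$ for each node $i$, and thresholds $\theta(i)\in(0,1]$. The \bfe{neighbours} of $i$ are the nodes $j$ with $(j,i)\in E$. The weights $w_{ji}$ of these edges are non-negative and sum to at most $1$. The network is \bfe{equitable} if at each node with neighbours they are equal and sum to $1$.

A node with $p(i)=\{t\}$ has adopted $t$ from the start, and we call it a \bfe{$t$-seed}. Any other node $i$ may adopt a product $t\in p(i)$ when the total weight of its neighbours that adopted $t$ is at least $\theta(i)$. If it has no neighbours, it may adopt any product on its list. Adoptions are irrevocable.

We put $n=|V|$ and call $M=n+|E|+\sum_i|p(i)|$ the \bfe{size} of the network. We assume that each product is on some list, that $G$ is given by adjacency lists, and that weights are added and compared in constant time. Logarithms are to base $2$.

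It is convenient to describe a stage of the diffusion by the adoptions made so far. A \bfe{state} is a set $S$ of pairs $(i,t)$, where $i$ is not a seed and $t\in p(i)$, in which no node occurs twice. We write $S(i)=t$ if $(i,t)\in S$, and $S_t$ for the set of pairs of $S$ with product $t$.

\begin{definition}
Let $S$ be a state, $i$ a node that is not a seed, and $t\in p(i)$.
\begin{itemize}
\item $S$ \bfe{supports} $(i,t)$ if the above condition for the adoption of $t$ by $i$ is met by the seeds and the adoptions in $S$. Here $i$ may or may not occur in $S$.
\item Node $i$ \bfe{can adopt} $t$ in $S$ if $S$ supports $(i,t)$ and $i$ does not occur in $S$.
\item Node $i$ \bfe{can switch} in $S$ if it occurs in $S$ and $S$ supports $(i,t')$ for some $t'\ne S(i)$. We denote the set of these nodes by $\Sw(S)$.
\item $S$ is \bfe{reachable} if it has an \bfe{adoption order}, that is, an ordering in which each pair is supported by the set of its predecessors.
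\item $S$ is an \bfe{outcome} if it is reachable and no node can adopt a product in it.
\end{itemize}
\end{definition}

Support is \bfe{monotone}: a pair supported by $S$ is supported by every state containing $S$. So the simultaneous adoptions allowed in \cite{AM11} can be carried out one at a time, and our outcomes are exactly the final networks of \cite{AM11}. The next two lemmas use monotonicity only.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $S$ and $S'$ are reachable and $S\cup S'$ is a state, then every adoption order of $S$ extends to an adoption order of $S\cup S'$.
\item[(ii)] If $S$ is a state, $S'$ is reachable and $S'\not\subseteq S$, then $S$ supports some pair of $S'\setminus S$.
\item[(iii)] The outcomes are the maximal reachable states under inclusion.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), append the pairs of $S'\setminus S$ as they appear in an adoption order of $S'$. For (ii), take the first pair outside $S$ in such an order. By (ii), a reachable state is properly contained in another one iff some node can adopt a product in it. This gives (iii).
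\qed
\end{proof}

By (i), every state has a largest reachable subset. For an outcome $F$ and a node $v$ occurring in it, we denote by $F-v$ the largest reachable subset of $F$ in which $v$ does not occur. A node $u$ \bfe{depends on} $v$ in $F$ if it occurs in $F$ but not in $F-v$. In particular $v$ depends on itself.

\begin{lemma}\label{lem:dep}
Let $F$ be an outcome and $v$ a node occurring in it.
\begin{enumerate}
\item[(i)] $F-v$ supports $(v,F(v))$.
\item[(ii)] If $u\ne v$ depends on $v$, then $v$ precedes $u$ in every adoption order of $F$.
\item[(iii)] If $u$ depends on $v$, then $F-v\subseteq F-u$. Hence dependence is transitive.
\end{enumerate}
\end{lemma}
\begin{proof}
The pairs that precede $v$ in an adoption order form a reachable state, so they belong to $F-v$. This gives (i) and (ii). In (iii), $F-v$ is a reachable subset of $F$ in which $u$ does not occur.
\qed
\end{proof}

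The model has a second property, which we call \bfe{separation}: whether $S$ supports $(i,t)$ is determined by $S_t$. So a state $S$ is reachable iff every $S_t$ is. It follows that $(F-v)_t=F_t$ for all $t\ne F(v)$. Thus a node can depend only on nodes that adopted the same product.

\begin{example}\label{ex:path}
Take an equitable network with an $a$-seed, a $b$-seed and nodes $1,\ldots,k$, each with the list $\{a,b\}$ and threshold $\frac12$. The neighbours of node $i$ are the $b$-seed and node $i-1$, where node $0$ is the $a$-seed.

There are $k+1$ outcomes $F^0,\ldots,F^k$. In $F^j$ the nodes $1,\ldots,j$ adopted $a$ and the remaining ones adopted $b$. Each of the nodes $1,\ldots,j$ can switch, and so can node $j+1$ if $j<k$. So there are $\Theta(k^2)$ switches in all. Most of them are redundant, since the switches of nodes $j$ and $j+1$ already lead from $F^j$ to $F^{j-1}$ and $F^{j+1}$.
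\end{example}

Our lower bounds use the following assumption. The size of a Boolean circuit counts its inputs and its gates, which have fan-in at most two.

\smallskip
\noindent{\bf Circuit hypothesis.} There is no $\delta>0$ such that the satisfiability of Boolean circuits with $d$ inputs and size $\sigma$ can be decided in time $2^{(1-\delta)d}\sigma^{O(1)}$.
\smallskip

An algorithm of this kind would apply to CNF formulas, so the hypothesis is implied by SETH \cite{IP01}. Versions of SETH for richer classes of circuits were put forward in \cite{AHVW16}.

\section{Adjacent outcomes}
\label{sec:adjacent}

We first single out the switches that are needed to move between outcomes.

\begin{definition}
\mbox{}
\begin{itemize}
\item A \bfe{fork at $v$} is a reachable state in which $v$ can adopt at least two products and no other node can adopt any. These products are its \bfe{options}.
\item A \bfe{pivot} of an outcome $F$ is a node of $\Sw(F)$ on which no other node of $\Sw(F)$ depends.
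\end{itemize}
\end{definition}

In Example~\ref{ex:path} the pivots of $F^j$, for $0<j<k$, are $j$ and $j+1$.

\begin{lemma}\label{lem:fork}
Let $H$ be a fork at $v$ and $t$ one of its options.
\begin{enumerate}
\item[(i)] Exactly one outcome, denoted by $H^t$, contains $H\cup\{(v,t)\}$. All pairs of $H^t\setminus H$ have product $t$.
\item[(ii)] $H^t-v=H$, and $H^t\cap H^{t'}=H$ for every option $t'\ne t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The state $H\cup\{(v,t)\}$ is reachable, so some outcome $F$ contains it. By Lemma~\ref{lem:basic}(i), $F$ has an adoption order that begins with $H$ and $(v,t)$. Suppose that a later pair has a product other than $t$, and let $(u,t')$ be the first such pair. By separation $H$ supports $(u,t')$. So $u\ne v$ can adopt a product in $H$, a contradiction.

Consequently the union of two outcomes containing $H\cup\{(v,t)\}$ is a state. By Lemma~\ref{lem:basic}(i) and (iii) the two outcomes are equal.

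(ii) Clearly $H\subseteq H^t-v$. If the inclusion were proper, then by Lemma~\ref{lem:basic}(ii) a node other than $v$ could adopt a product in $H$. The second equality follows from (i).
\qed
\end{proof}

We call the outcomes $H^t$ the \bfe{ends} of $H$.

\begin{lemma}\label{lem:pivot}
If $v$ is a pivot of an outcome $F$, then $F-v$ is a fork at $v$ and $F$ is one of its ends. Its options are the products $t$ such that $F$ supports $(v,t)$.
\end{lemma}
\begin{proof}
Suppose that $u\ne v$ can adopt some $t$ in $F-v$. Then $F$ supports $(u,t)$, so $u$ occurs in $F$, and hence depends on $v$. If $t=F(u)$, we could add $(u,t)$ to $F-v$, contrary to its definition. So $u\in\Sw(F)$, which is impossible because $v$ is a pivot.

By Lemma~\ref{lem:dep}(i) and separation, $F-v$ supports the same pairs $(v,t)$ as $F$. There are at least two of them, as $v\in\Sw(F)$. Finally, $F$ is the end for the option $F(v)$, by Lemma~\ref{lem:fork}(i).
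\qed
\end{proof}

The following characterization says that the forks connect all outcomes.

\begin{theorem}\label{thm:connected}
A non-empty set $\X$ of outcomes contains all outcomes iff for each $F\in\X$ and each pivot $v$ of $F$ all ends of $F-v$ belong to $\X$.
\end{theorem}
\begin{proof}
Only $(\Leftarrow)$ needs a proof. We show by induction on $|S|$ that each reachable state $S$ is contained in a member of $\X$. By Lemma~\ref{lem:basic}(iii) this suffices.

The claim is clear for $S=\emptyset$. Otherwise let $(v,t)$ be the last pair in an adoption order of $S$, and let $S'=S\setminus\{(v,t)\}$. Some member of $\X$ contains $S'$. It supports $(v,t)$, so it contains a pair $(v,s)$. If $s=t$ we are done.

Suppose $s\ne t$. Among the members of $\X$ that contain $S'\cup\{(v,s)\}$ choose $F$ with the least $|F_s|$. Then $v\in\Sw(F)$. Fix an adoption order of $F$ and let $u$ be the last node of $\Sw(F)$ that depends on $v$. By Lemma~\ref{lem:dep}(ii) and (iii), $u$ is a pivot and
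\[
S'\subseteq F-v\subseteq F-u .
\]
Also $F(u)=s$, by separation.

If $u\ne v$, then $v$ precedes $u$, so $(v,s)\in F-u$. Take an option $t'\ne s$ of $F-u$. The end $(F-u)^{t'}$ belongs to $\X$, contains $S'\cup\{(v,s)\}$, and by Lemma~\ref{lem:fork}(i) has fewer pairs with product $s$ than $F$. This contradicts the choice of $F$. So $u=v$. By Lemma~\ref{lem:pivot}, $t$ is an option of $F-v$, and $(F-v)^t$ is a member of $\X$ that contains $S$.
\qed
\end{proof}

Next we show that there are few forks. For a set $\X$ of outcomes and a fork $H$, let $d_{\X}(H)$ be the number of ends of $H$ in $\X$, and put
\[
e(\X)=\sum_{H}\max\{0,\ d_{\X}(H)-1\}.
\]

\begin{theorem}\label{thm:sparse}
For every non-empty set $\X$ of outcomes we have $e(\X)\le\frac12|\X|\log|\X|$. For each power of two there is a network with that many outcomes in which the set of all outcomes attains the bound.
\end{theorem}
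\begin{proof}
We split $\X$ into two parts so that the forks joining them have pairwise disjoint sets of ends. The resulting recurrence is the one known for subgraphs of the hypercube, see Graham \cite{Gra70}.

We use induction on $|\X|$, the case $|\X|=1$ being trivial. Let $|\X|\ge2$ and let $S$ be the largest reachable subset of $\bigcap\X$. Take $F\in\X$. No outcome is contained in another, so $S\ne F$, and $S$ supports some $(v,t)\in F\setminus S$. By the choice of $S$, this pair is missing from some member of $\X$. Let $\X_1$ consist of the members that contain $(v,t)$, and $\X_0$ of the others. Both sets are non-empty.

Suppose that a fork $H$ has ends $F_0\in\X_0$ and $F_1\in\X_1$. By Lemma~\ref{lem:fork}(ii), $H=F_0\cap F_1\supseteq S$, so $H$ supports $(v,t)$. The node $v$ does not occur in $H$, because $F_0$ and $F_1$ disagree on it. So $v$ can adopt $t$ in $H$, which means that $H$ is a fork at $v$. By Lemma~\ref{lem:fork}(ii) a fork at $v$ is determined by any one of its ends.

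Hence, writing $x_i=|\X_i|$ and $x=x_0+x_1$, at most $\min\{x_0,x_1\}$ forks have ends in both parts. Each of them contributes one more to $e(\X)$ than to $e(\X_0)+e(\X_1)$, and every other fork contributes equally. So
\[
e(\X)\le \tfrac12x_0\log x_0+\tfrac12x_1\log x_1+\min\{x_0,x_1\}\le\tfrac12x\log x .
\]
The last step is the inequality $h(q)\ge2\min\{q,1-q\}$ for the binary entropy function $h$, at $q=x_0/x$. It holds because $h$ is concave.

For the second claim take $k$ isolated nodes with the list $\{a,b\}$. There are $2^k$ outcomes and $k2^{k-1}$ forks, each with two ends.
\qed
\end{proof}

\section{Listing outcomes}
\label{sec:listing}

By Theorems~\ref{thm:connected} and \ref{thm:sparse} we can afford a pass over the network for each pivot of each outcome. It remains to find the pivots without making a pass for each node that can switch. We do this by reading the dependencies off an adjacent outcome. For $v\in\Sw(F)$ let
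\[
T(F,v)=\{u\mid F-v\mbox{ supports }(u,F(v))\}.
\]

\begin{lemma}\label{lem:table}
Let $u$ be a pivot of an outcome $F$, let $s=F(u)$, and let $F'\ne F$ be an end of $F-u$. Let $v\in\Sw(F)\setminus\{u\}$ with $F(v)=s$. Then
\begin{enumerate}
\item[(i)] $v\in\Sw(F')$ and $F'(v)=s$,
\item[(ii)] $u$ depends on $v$ in $F$ iff $u\notin T(F',v)$,
\item[(iii)] if $u$ depends on $v$ in $F$, then $T(F,v)=T(F',v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fork}(i) and separation, $F'_s=(F-u)_s$ and $F'_t\supseteq F_t$ for all $t\ne s$. Since $u$ is a pivot, $(v,s)\in F-u$. This gives (i).

Let $B=(F'-v)_s$. It is the largest reachable subset of $F_s$ in which neither $u$ nor $v$ occurs. If $B$ supports $(u,s)$, then $B\cup\{(u,s)\}\subseteq F-v$, so $u$ does not depend on $v$. Conversely, suppose $(u,s)\in F-v$. The predecessors of this pair in an adoption order of $(F-v)_s$ belong to $B$, so $B$ supports it. This gives (ii).

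If $u$ depends on $v$, then $(F-v)_s=B$, which gives (iii).
\qed
\end{proof}

\begin{theorem}\label{thm:list}
There is an algorithm, running in time $O(KM\log 2K)$, that lists all outcomes of a network if there are at most $K$ of them, and lists $K+1$ outcomes otherwise. The implied constant does not depend on the number of products.
\end{theorem}
\begin{proof}
The algorithm maintains the set $\X$ of outcomes found so far, and stops as soon as $|\X|=K+1$. It starts with one arbitrary outcome. For each $F\in\X$ and each product $s$ adopted by a node of $\Sw(F)$ it calls the following procedure, which computes $T(F,v)$ for all $v\in\Sw(F)$ with $F(v)=s$. The sets $T(F,v)$ are stored as pointers to bit arrays indexed by the nodes.

\smallskip
\noindent\textsc{Process}$(F,s)$. If this call was made before, return. Otherwise let $R$ be the list of the nodes $v\in\Sw(F)$ with $F(v)=s$, in an adoption order of $F$. While $R$ is not empty:
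\begin{enumerate}
\item Remove the last node $u$ from $R$. Compute $H=F-u$ and $T(F,u)$ directly.
\item If $H$ was not met before, compute and store all its ends, and add them to $\X$.
\item Take an end $F'\ne F$ of $H$ and call \textsc{Process}$(F',s)$.
\item For each $v\in R$ with $u\notin T(F',v)$, remove $v$ from $R$ and let $T(F,v)$ point to the array of $T(F',v)$.
\end{enumerate}

\noindent\emph{Correctness.} In step 3 we have $|F'_s|<|F_s|$. So the recursion never meets a call that is still in progress, and we can argue by induction on $|F_s|$.

The loop has the following invariant: the nodes chosen so far in step 1 are pivots, and a node of the initial list has left $R$ iff one of the chosen nodes depends on it. Assume the invariant and let $u$ be the last node of $R$. Suppose that another node $v\in\Sw(F)$ depends on $u$. Then $F(v)=s$ and $v$ comes after $u$, so $v$ has left $R$. Hence some chosen node depends on $v$, and by transitivity on $u$. This contradicts $u\in R$. So $u$ is a pivot, and by Lemma~\ref{lem:pivot} steps 2 and 3 are well defined. By Lemma~\ref{lem:table}, step 4 uses only sets that have been computed, assigns correct values, and restores the invariant.

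A pivot is never removed in step 4, so every pivot of $F$ with product $s$ is chosen in step 1. Thus, if the algorithm is not stopped early, the final set $\X$ satisfies the condition of Theorem~\ref{thm:connected} and contains all outcomes.

\smallskip
\noindent\emph{Running time.} Spreading one product as far as possible within a given set of nodes takes time $O(M)$, using a counter of the accumulated weight at each node, as in \cite{AM14}. This computes $F-u$, $T(F,u)$ or one end of a fork, together with an adoption order.

The first outcome is obtained by spreading the products one after another. For product $t$ only the counters of the nodes with $t$ on their list are reset, and each edge is scanned at most once overall. So this also takes time $O(M)$. So does the computation of $\Sw(F)$ and of all the initial lists $R$ for a new outcome $F$, by summing the incoming weights of each node product by product. States are stored in binary tries, as bit strings of length at most $M$, so each look-up takes time $O(M)$.

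Hence we spend time $O(M)$ on each member of $\X$, on each end computed in step 2, and on each iteration of the loop, not counting its recursive call. An iteration is determined by the fork $H$ and its end $F$. Consider the forks for which step 2 was completed. All their ends are in $\X$, and each has at least two. By Theorem~\ref{thm:sparse} the sum of their numbers of ends is at most
\[
2e(\X)\le(K+1)\log(K+1).
\]
Step 2 is interrupted for at most one fork, of which at most $K+1$ ends were computed. The bound follows.
\qed
\end{proof}

\section{Counting outcomes}
\label{sec:counting}

FEW-OUTCOMES asks for a single bit, so one might hope to solve it much faster than by listing. We now show that under the circuit hypothesis this is impossible, even if a very rough count is enough.

\begin{theorem}\label{thm:lower}
Assume the circuit hypothesis. Let $\gamma>0$ be rational and $\epsilon>0$. Then no algorithm solves the instances of FEW-OUTCOMES with $K\le M^\gamma$ in time $O(M^{1+\gamma-\epsilon})$. This holds even if
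\begin{itemize}
\item there are two products and all thresholds equal $\frac12$,
\item the network is acyclic and equitable, and every node other than a seed has two or three neighbours,
\item the network is known to have either exactly $K$ or at least $2^{\sqrt M}$ outcomes.
\end{itemize}
\end{theorem}

We need two standard facts about monotone circuits, in which we allow the constants $0$ and $1$. First, by De Morgan's laws every circuit $C$ of size $\sigma$ has a \bfe{monotone form} of size $O(\sigma)$. This is a monotone circuit that computes $C$ when it is given each input together with its negation. Second, the function $\Th_w(z)$, which is $1$ iff the number $|z|$ of ones in $z$ is at least $w$, has monotone circuits of polynomial size.

\begin{proof}
Following the method of Williams \cite{Wil05}, we split the inputs of a circuit into groups. One group ranges over the outcomes and the other over parts of the network.

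Let $C$ have $d$ inputs and size $\sigma$. Put $\ell=\lceil d/(1+\gamma)\rceil$ and $k=d-\ell$, so that $k\le\gamma\ell$. Write the input as $(z,y)$ with $z\in\{0,1\}^k$ and $y\in\{0,1\}^\ell$. Let $D(z,\bar z)$ be the disjunction of $2^\ell$ copies of the monotone form of $C$, one for each constant value of $y$. When $\bar z$ is the negation of $z$, it tells whether $C(z,y)=1$ for some $y$.

A network cannot negate $z$, so we use the pseudo-complements of Berkowitz \cite{Ber82}. For $0\le w\le k$ let $\bar z^w_i$ be $\Th_w$ applied to all coordinates of $z$ except the $i$th. If $|z|=w$, then $\bar z^w_i=1-z_i$. Put
\[
g_w(z)=\Th_{w+1}(z),\qquad f_w(z)=g_w(z)\vee\bigl(\Th_w(z)\wedge D(z,\bar z^w)\bigr).
\]
All these functions are computed by one monotone circuit of size $2^\ell\sigma^{O(1)}$, and
\begin{equation}\label{eq:differ}
f_w(z)\ne g_w(z)\quad\mbox{iff}\quad |z|=w\mbox{ and }C(z,y)=1\mbox{ for some }y.
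\end{equation}
We may assume that the two inputs of each gate are distinct.

We turn this circuit into an equitable network with products $a$ (for $1$) and $b$ (for $0$). All nodes other than the seeds have the list $\{a,b\}$, and all thresholds are $\frac12$.
\begin{itemize}
\item Each constant becomes a seed.
\item Each input $z_i$ becomes a node whose neighbours are an $a$-seed and a $b$-seed.
\item Each gate becomes a node with three neighbours: its two inputs and a new seed. This is an $a$-seed for a disjunction and a $b$-seed for a conjunction.
\end{itemize}
Let $L$ be the size of this network. By adding isolated seeds we ensure that $L\ge\max\{2^\ell,5k+6\}$. Finally, for each $w$ we add $L$ \emph{observers}, each with the two neighbours that compute $f_w$ and $g_w$. The total size is $M=(5k+6)L\le L^2$. It is $2^\ell\sigma^{O(1)}$, and so is the time of the construction.

Consider an outcome. Every input node adopted a product, which defines a vector $z$. By induction along the circuit, the three neighbours of each gate adopted a product, and only the majority product is supported at the gate. So the gate adopted the product that represents its value on $z$. Each observer adopted the product of one of its two neighbours. Conversely, every assignment of this form is an outcome, reached in topological order. By (\ref{eq:differ}) the number of outcomes is
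\[
2^k+(2^L-1)\cdot\bigl|\{z\mid C(z,y)=1\mbox{ for some }y\}\bigr| .
\]
Take $K=2^k\le M^\gamma$. The number of outcomes is $K$ if $C$ is unsatisfiable. Otherwise it exceeds $K$ and is at least $2^L\ge2^{\sqrt M}$.

We may assume $\epsilon\le\gamma$. An algorithm as in the statement would then decide the satisfiability of $C$ in time
\[
\bigl(2^\ell\sigma^{O(1)}\bigr)^{1+\gamma-\epsilon}=2^{(1-\epsilon/(1+\gamma))d}\sigma^{O(1)},
\]
contrary to the hypothesis.
\qed
\end{proof}

Theorem~\ref{thm:list} solves the same instances in time $O(M^{1+\gamma}\log M)$, so the exponent is exact. Taking $\gamma$ large shows that neither factor of $KM$ can be reduced on its own. The hypothesis excludes both time $K^{1-\epsilon}M^{O(1)}$ and time $O(KM^{1-\epsilon})+M^{O(1)}$.

\section{Outcomes in networks with compatible products}
\label{sec:compatible}

We now let one product promote another. Fix the set $P$ and a \bfe{compatibility matrix} $c:P\times P\to[0,1]$ with rational entries and $c(t,t)=1$ for all $t$. A node $i$ with neighbours may now adopt $t\in p(i)$ when
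\[
\sum_{s\in P}\ c(s,t)\sum_{j\text{ adopted }s}w_{ji}\ \ge\ \theta(i),
\]
where $j$ ranges over the neighbours of $i$. We call the left-hand side the \bfe{score} of $t$ at $i$. All other definitions are unchanged, and implied constants may depend on $c$. The identity matrix gives the model of \cite{AM11}. Support is still monotone, so Lemmas~\ref{lem:basic} and \ref{lem:dep} hold, but separation may fail.

We call $c$ a \bfe{preorder} if all its entries are $0$ or $1$ and the relation $c(s,t)=1$ is transitive. An example is a line of products in which each version is fully compatible with all the earlier ones. A symmetric preorder is an equivalence relation.

Recall the criterion of \cite[Theorem 6]{AM11}. A state is \bfe{ambivalent} if in it some node can adopt two products or can switch. Starting from the empty state, let all nodes that can adopt a product do so, round after round, until the state is ambivalent or is an outcome. The criterion says that the network has a unique outcome iff the last state is not ambivalent.

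\begin{theorem}\label{thm:unique}
\begin{enumerate}
\item[(i)] If $c$ is a preorder, then the criterion is valid, and uniqueness of the outcome can be decided in time $O(M)$.
\item[(ii)] If $c$ is not a preorder, then the criterion fails for some network. Uniqueness can be decided in time $O(nM)$ but, under the circuit hypothesis, not in time $O(M^{2-\epsilon})$ for any $\epsilon>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:symmetric}
Let $c$ be symmetric, let $\gamma>0$ be rational and $\epsilon>0$. Consider the instances of FEW-OUTCOMES with $K\le M^\gamma$.
\begin{enumerate}
\item[(i)] If all entries of $c$ are $1$, they can be solved in time $O(M)$.
\item[(ii)] If $c$ is an equivalence relation with at least two classes, they can be solved in time $O(M^{1+\gamma}\log M)$ but, under the circuit hypothesis, not in time $O(M^{1+\gamma-\epsilon})$.
\item[(iii)] In all other cases they can be solved in time $O(M^{2+\gamma})$ but, under the circuit hypothesis, not in time $O(M^{2+\gamma-\epsilon})$.
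\end{enumerate}
\end{theorem}

The proofs rest on two lemmas. The first is an instance of the general method of \cite{LLR80,CKS08}. For $K=1$ the same idea is used to verify unique assembly of tiles \cite{ACG02}.

\begin{lemma}\label{lem:general}
For every $c$, FEW-OUTCOMES can be solved in time $O(KnM)$.
\end{lemma}
\begin{proof}
Start with any outcome. For each outcome $F$ found, each node $v$ occurring in $F$, and each $t\ne F(v)$ such that $F-v$ supports $(v,t)$, extend $(F-v)\cup\{(v,t)\}$ to some outcome. Stop if $K+1$ distinct outcomes have been found. With one counter for each node and product, this takes time $O(M)$ for each pair $F,v$.

Suppose the algorithm is not stopped early. We show by induction that each reachable state $S$ is contained in an outcome that was found. Let $(v,t)$ be the last pair in an adoption order of $S$, and let $F$ be an outcome found that contains $S'=S\setminus\{(v,t)\}$. Then $v$ occurs in $F$. If $F(v)=t$, we are done. Otherwise $S'\subseteq F-v$, so $F-v$ supports $(v,t)$, and the outcome computed for $F,v,t$ contains $S$.
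\qed
\end{proof}

The second lemma shows that the factor $n$ is not wasted. Without separation, a switch of $v$ may owe its support to adoptions that depend on $v$ itself. We make each of many nodes pose a different hard question of this kind to one shared circuit.

\begin{lemma}\label{lem:reduction}
Suppose that $c$ is not a preorder. Let $C(z,x,y)$ be a circuit of size $\sigma$, where $z\in\{0,1\}^k$ and $x,y\in\{0,1\}^\ell$ with $\ell\ge1$. Suppose that $k=0$ or that $c$ is symmetric. Then in time $2^\ell\sigma^{O(1)}$ one can construct a network of size at least $2^\ell$ that has exactly $2^k$ outcomes if $C$ is unsatisfiable, and more otherwise.
\end{lemma}
\begin{proof}
One of the following holds.

\smallskip
\noindent\emph{Case 1.} There are products $a,b$ with $0<c(a,b)<1$.

\noindent\emph{Case 2.} There are products $a,r,b$, necessarily distinct, with $c(a,r)=c(r,b)=1$ and $c(a,b)=0$.
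\smallskip

Fix one such choice and let $\alpha=c(a,b)$. The network has $k$ \emph{choice nodes} $z_1,\ldots,z_k$ without neighbours. To every other node that is not a seed we assign an \emph{intended product}. Unless stated otherwise, a node has the list $\{a,b\}$ and its intended product is $a$. A state is \emph{regular} if all nodes occurring in it, other than the choice nodes, adopted their intended products. We describe the parts of the network and their behaviour in regular states.

\smallskip
\noindent\emph{Gates.} We represent $1$ by a node that adopted $a$, and $0$ by a node that adopted nothing. A gate with $f\ge1$ inputs, all with intended product $a$, has an edge of weight $\alpha$ from an $a$-seed and an edge of weight $(1-\alpha)/f$ from each input. Its threshold is $1$ for a conjunction and $\alpha+(1-\alpha)/f$ for a disjunction. The score of $b$ is at most $\alpha$, so $b$ is not supported. The product $a$ is supported iff the gate evaluates to $1$ on its inputs.

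The constant $1$ is an $a$-seed. The constant $0$ is a node with threshold $1$ and a single incoming edge, of weight $\frac12$, from an $a$-seed.

\smallskip
\noindent\emph{Literals.} This part is present only when $k>0$, so here $c$ is symmetric. The node $z_i^+$ has threshold $1$ and edges of weight $\frac12$ from $z_i$ and from an $a$-seed. Since $c(a,b)=c(b,a)<1$, it can adopt only $a$, and it can do so iff $z_i$ adopted $a$. In the same way, using a $b$-seed, we obtain a node $q_i$ with intended product $b$. It can adopt only $b$, and it can do so iff $z_i$ adopted $b$.

We now convert $q_i$ into a node $z_i^-$ that adopts $a$. In Case 1, $z_i^-$ has an edge of weight $\frac23$ from an $a$-seed, an edge of weight $\frac13$ from $q_i$, and threshold $(2+\alpha)/3$. The score of $a$ reaches the threshold iff $q_i$ adopted $b$. The score of $b$ is at most $(1+2\alpha)/3$, which is below the threshold.

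In Case 2 we insert a node $q_i'$ with the list $\{r,a\}$, intended product $r$, threshold $1$ and an edge of weight $1$ from $q_i$. It can adopt only $r$, and it can do so iff $q_i$ adopted $b$. The node $z_i^-$ has threshold $1$ and edges of weight $\frac12$ from $q_i'$ and from an $a$-seed. The score of $a$ is $1$ iff $q_i'$ adopted $r$, and the score of $b$ is at most $\frac12$.

\smallskip
\noindent\emph{The circuit.} There is a \emph{test node} $v_x$ for each $x\in\{0,1\}^\ell$. For $1\le j\le\ell$ and $\beta\in\{0,1\}$ let $g_{j,\beta}$ be the conjunction of the nodes $v_x$ with $x_j\ne\beta$. If all test nodes except $v_x$ have value $1$ and $v_x$ has value $0$, then $g_{j,\beta}$ evaluates to $1$ iff $x_j=\beta$. So these gates spell out the name of the missing test node.

For each constant $y\in\{0,1\}^\ell$ take a copy of the monotone form of $C$. It reads $z_i$ and its negation from $z_i^+$ and $z_i^-$, and $x_j$ and its negation from $g_{j,1}$ and $g_{j,0}$. Let the gate $o$ be the disjunction of the outputs of these copies.

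\smallskip
\noindent\emph{Feedback.} In Case 1 each test node has threshold $\alpha$, an edge of weight $\alpha$ from an $a$-seed and an edge of weight $1-\alpha$ from $o$. The score of $b$ is $\alpha^2<\alpha$ before $o$ adopts $a$, and $\alpha$ afterwards.

In Case 2 we add a node $o'$ with the list $\{r,b\}$, intended product $r$, threshold $1$ and an edge of weight $1$ from $o$. It can adopt only $r$, and it can do so iff $o$ adopted $a$. Each test node has threshold $\frac12$ and edges of weight $\frac12$ from an $a$-seed and from $o'$. The score of $b$ is $0$ before $o'$ adopts $r$, and $\frac12$ afterwards.

In both cases a test node can adopt $a$ from the start. This completes the construction, which meets the stated bounds on time and size.

\smallskip
\noindent\emph{The outcomes.} In every outcome all choice nodes adopted a product. Reading $a$ as $1$ and $b$ as $0$ gives a vector $z$, and every $z\in\{0,1\}^k$ arises in this way.

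Suppose that some reachable state is not regular, and consider the first adoption that violates regularity in one of its adoption orders. By the description above, it is the adoption of $b$ by a test node $v_x$, and $o$ adopted $a$ earlier. Extend the choices made up to that moment to a vector $z$. Evaluate the gates on the input in which the nodes $z_i^+,z_i^-$ encode $z$, the node $v_x$ has value $0$, and all other test nodes have value $1$. By induction and monotonicity, every gate that adopted $a$ before $v_x$ adopted $b$ evaluates to $1$. In particular $o$ does, so $C(z,x,y)=1$ for some $y$.

Hence, if $C$ is unsatisfiable, all reachable states are regular. The union of two outcomes with the same $z$ is then a state, so they are equal by Lemma~\ref{lem:basic}. There are exactly $2^k$ outcomes.

Now suppose that $C(z,x,y)=1$. Let the choice nodes adopt according to $z$. Let all other nodes except $v_x$ adopt their intended products for as long as this is possible. Then $o$ adopts $a$, and in Case 2 the node $o'$ adopts $r$. At this point $v_x$ can adopt both $a$ and $b$. So $z$ arises from at least two outcomes, and there are more than $2^k$ in all.
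\qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:unique}.}
(i) Suppose that no node can switch in an outcome $F$. Then $F$ supports no pair outside $F$. By Lemma~\ref{lem:basic}(ii) it contains every reachable state, so it is the only outcome.

It remains to show that if a reachable state $S$ is ambivalent, then there are two outcomes. This is clear if some node can adopt two products in $S$. So let $S(v)=s$ and let $S$ support $(v,t)$, where $t\ne s$. It suffices to find a reachable state in which $v$ can adopt $t$.

If $c(s,t)=1$, then by transitivity $c(u,t)\ge c(u,s)$ for all products $u$. So the predecessors of $(v,s)$ in an adoption order of $S$ form such a state.

If $c(s,t)=0$, let $Q=\{u\in P\mid c(u,t)=1\}$, and let $S'$ consist of the pairs of $S$ with a product in $Q$. By transitivity, only products in $Q$ contribute to the score of a product in $Q$. So $S'$ is reachable and supports $(v,t)$. The node $v$ does not occur in $S'$, since $s\notin Q$.

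This proves the criterion. It also shows that it is enough to compute one outcome and check whether some node can switch in it, which takes time $O(M)$.

(ii) Take the feedback construction of Lemma~\ref{lem:reduction} with a single test node $v$, and let $o$ be a gate whose only input is $v$. The first adoption must be that of $a$ by $v$, and the remaining ones are forced. So the outcome is unique. But $v$ can switch to $b$ in it, so the criterion fails.

The upper bound is Lemma~\ref{lem:general}. For the lower bound, apply Lemma~\ref{lem:reduction} to a circuit with $d$ inputs, taking $k=0$ and $\ell=\lceil d/2\rceil$, and adding an unused input if necessary. For $\epsilon\le1$, an algorithm running in time $O(M^{2-\epsilon})$ would decide satisfiability in time $2^{(1-\epsilon/2)d}\sigma^{O(1)}$.
\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:symmetric}.}
Let $c$ be an equivalence relation. Replace each product by its class, keeping the same nodes as seeds. The resulting network satisfies separation. A node that is not a seed may now have a single class on its list, but Sections~\ref{sec:adjacent} and \ref{sec:listing} never use that such lists have two elements. An outcome $F$ of the new network corresponds to exactly $\prod_{(i,Q)\in F}|p(i)\cap Q|$ outcomes of the original one.

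With one class the new network has one outcome, which gives (i). In general we apply Theorem~\ref{thm:list} and add up these products, stopping when $K$ is exceeded. This gives the upper bound in (ii). The lower bound in (ii) is Theorem~\ref{thm:lower}, applied to two products from different classes.

In (iii) the upper bound is Lemma~\ref{lem:general}. For the lower bound note that $c$ is not a preorder. Given a circuit with $d$ inputs, apply Lemma~\ref{lem:reduction} with $\ell=\lceil d/(2+\gamma)\rceil$ and $k=\max\{0,d-2\ell\}$, adding unused inputs if necessary. Then $k\le\gamma\ell$, so $K=2^k\le M^\gamma$. For $\epsilon\le1$, an algorithm running in time $O(M^{2+\gamma-\epsilon})$ would decide satisfiability in time $2^{(1-\epsilon/(2+\gamma))d}\sigma^{O(1)}$.
\qed

\section{Conclusions and future work}

We have extended the uniqueness test of Apt and Markakis to $K$ outcomes at a cost of $O(M\log 2K)$ per outcome. Under the circuit hypothesis the resulting exponent is optimal for every polynomial bound on $K$. Their criterion carries over to compatible products exactly when compatibility is a preorder. For any other compatibility matrix, under the same hypothesis, the quadratic method of withholding each node in turn is essentially the best way to test uniqueness.

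Several questions remain. The factor $\log K$ in Theorem~\ref{thm:list} matters when the number of outcomes is exponential. By Theorem~\ref{thm:sparse} it cannot be avoided by an algorithm that makes a pass for every fork, but another algorithm might list all outcomes in time $O(M)$ each. Our algorithm also stores all outcomes found, and we do not know whether its running time can be achieved in space polynomial in $M$. Finally, for matrices that are not symmetric we have classified only the case $K=1$.

\end{document}
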